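\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\mathcal{L}}

\title{From noise-tolerant randomness tests to efficient compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given unlimited time, recognizing a regularity in data and using it for compression are equivalent tasks. In polynomial time they are not: Goldberg and Sipser showed that a black-box test for a sparse set can be worth only $O(\log n)$ bits. We show that this barrier disappears whenever the regularity survives random noise. A single polynomial-time autoencoder with shared randomness, given any Martin-L\"of test as an oracle, saves $\Omega(d)-O(\log n)$ bits on every string whose noisy copies fail the test by $d$ bits on average. For sparse sets we determine the exact amortized rate. It equals the entropy increase in Mrs.\ Gerber's lemma, and no decoder with subexponentially many queries does better. Finally, we show that a source which is incompressible in the sense of Yao has nearly full HILL pseudoentropy after a small amount of noise.
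\end{abstract}

\section{Introduction}

A learning system can know a regularity in two ways. It may be able to tell regular data from noise, as a classifier does, or it may be able to describe the data concisely, as an autoencoder does. The second ability looks much stronger, since a verdict of a few bits says little about how to rebuild an object.

Algorithmic information theory nevertheless identifies the two. Martin-L\"of \cite{ML} showed that a string of length $n$ which fails a randomness test at significance level $2^{-d}$ has a description of about $n-d$ bits, namely its index among all strings failing the test. Franz, Antonenko and Soletskyi \cite{FAS} use this correspondence to support their theory of incremental compression. They call a program $f$ a \emph{feature} of $x$ if some \emph{descriptive map} $f'$ computes a \emph{residual} $r=f'(x)$ with $f(r)=x$ and $l(f)+l(r)<l(x)$, where $l$ denotes length. They prove that every unbounded test gives rise to a feature \cite[Theorem 5.2]{FAS}. They also ask how much data has useful features, and remark that natural data seems to have many \cite[Section 6.2]{FAS}.

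The purpose of incremental compression is speed, however, and the feature obtained from a test enumerates exponentially many strings. For a general test this cannot be avoided. Goldberg and Sipser \cite{GS} showed that a polynomial-time membership test for a sparse set lets a probabilistic algorithm save a logarithmic number of bits, and that relative to an oracle no more can be saved. Trevisan, Vadhan and Zuckerman \cite{TVZ} obtained near-optimal compression for sets of inverse polynomial density, and for sources with special structure, such as a logspace sampler. Wee \cite{Wee} proved the logarithmic barrier for samplable sources and non-uniform compressors.

The same problem appears in cryptography. Barak, Shaltiel and Wigderson \cite{BSW} asked whether incompressibility in the sense of Yao \cite{Yao} implies HILL pseudoentropy \cite{HILL}, that is, indistinguishability from a source of high entropy. The implication fails relative to an oracle \cite{Wee} and, under cryptographic assumptions, in the presence of side information \cite{HLR}. Incompressibility does imply the weaker next-block pseudoentropy \cite{HMS}, whose bitwise version corresponds exactly to order-preserving compression \cite{MMP}.

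Regularities of natural data have a property that these general results do not use: they survive noise. A photograph with one percent of its pixels corrupted is still recognized as a photograph. We show that this property alone turns an efficient test into an efficient feature. Let $T_\rho\delta(x)$ be the mean value of the test $\delta$ on a copy of $x$ in which each bit is flipped with probability $p=(1-\rho)/2$. Our contributions are the following.
\begin{itemize}
\item One polynomial-time scheme with shared randomness works for all tests and all noise levels. Up to logarithmic terms, it saves $(\rho^{-2}-1)\,T_\rho\delta(x)$ bits when $x$ is stored together with enough other data. On $x$ alone it saves at least a fifth of this, and asymptotically all of it if $T_\rho\delta(x)=o(n)$ (Theorem \ref{thm:main}).
\item We find the exact rate for sets. Write $h$ for the binary entropy and $\alpha*p=\alpha(1-p)+(1-\alpha)p$. Suppose that a noisy copy of $x$ falls, with inverse polynomial probability, into a recognizable set of size $2^{nh(\alpha*p)}$. Then any saving below $h(\alpha*p)-h(\alpha)$ bits per symbol is attainable in polynomial time, again together with other data (Theorem \ref{thm:rate}).
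\item This rate and the factor $\rho^{-2}-1$ are optimal, even for unbounded encoders and for decoders that query the test $2^{o(n)}$ times (Theorem \ref{thm:lower}).
\item If a source cannot be efficiently compressed by more than $k$ bits, then at any fixed noise level its noisy version has HILL entropy $n-O(k+\log n)$ (Theorem \ref{thm:hill}).
\end{itemize}

Without time bounds, the effect of noise on entropy and on Kolmogorov complexity is well understood \cite{WZ,AG,AGK,PS}. Our theorems are algorithmic versions of those inequalities, in the way that \cite{EMM} gives an algorithmic version of measure concentration. We borrow two tools. The first is bits-back coding \cite{HvC,Ruan}, in a form close to the reversible simulations of Creutz \cite{Creutz} and Neal \cite{Neal}. The second is the observation that even a slowly mixing Markov chain soon becomes locally stationary \cite{BCESZ,LMRRW}. The new ingredient is a way of turning an arbitrary test into a potential in which such a chain cannot be trapped.

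Section \ref{sec:idea} explains the idea and fixes the definitions. Section \ref{sec:potential} shows how to compress with a potential, and Section \ref{sec:tests} constructs the potential of a test. The exact rate is derived in Section \ref{sec:rate}, and the connection to pseudoentropy in Section \ref{sec:hill}.

\section{Main idea, definitions and basic properties}\label{sec:idea}

\subsection{Main idea}

The encoder gradually turns $x$ into noise, and it takes the noise from other data that has to be stored anyway. Every step is invertible. In the end, a string of the original length holds both $x$ and the absorbed data.

\paragraph{Examples}
Suppose that the test singles out one secret string $x$. A decoder that lacks more than logarithmically many bits of $x$ never receives an informative answer from the test. Now suppose that the test singles out a Hamming ball around $x$. It is enough to lead the decoder to any point of the ball, from where it can locate the boundary and work its way to the center. The encoder is free to choose that point, and the choice can carry data.

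\medskip
A general test has no center, and its boundary may be full of dead ends. We therefore construct a \emph{potential} $\Phi$ that measures how deep a string lies inside the test, and let the encoder run a reversible random walk with stationary weights $e^{\Phi}$. A descent of one unit absorbs one nat of data. Steeper potentials absorb more, but they also pull the walk upwards and may hold it for an exponential time. We shall see that, after a small shift of $\delta$, the potential
\[
\Phi=\sup_{0<\rho\le1}\,(\rho^{-2}-1)\,T_\rho\delta\cdot\ln 2
\]
is just gentle enough for the walk to descend from every starting point.

\subsection{Preliminaries}

We identify bits with $\B=\{-1,1\}$. The symbol $\log$ denotes the binary logarithm, and $n$ is always sufficiently large. We work on cubes $\B^m$ with $1\le m\le n$ and uniform distribution $\mu$. Relative entropy $D(\cdot\|\cdot)$ is measured in nats, and $D(\nu):=D(\nu\|\mu)$. Put
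\[
c(b)=\tfrac{1+b}{2}\ln(1+b)+\tfrac{1-b}{2}\ln(1-b),\qquad \psi(b)=b\,c'(b)=b\operatorname{artanh}b .
\]
Thus $c(b)$ is the divergence of a bit with mean $b$ from a fair bit, and $c(1-2q)=(1-h(q))\ln2$. We use Pinsker's inequality and the variational formula
\begin{equation}\label{eq:var}
\ln\E_\mu e^{g}=\max_\nu\,\{\E_\nu g-D(\nu)\}.
\end{equation}
For $Y\sim\nu$, let $v_i=\E[Y_i\mid Y_j,\ j\ne i]$. The chain rule and the convexity of $c$ give
\begin{equation}\label{eq:han}
D(\nu)=\sum_i\E\, c\big(\E[Y_i\mid Y_{<i}]\big)\le\sum_i\E\, c(v_i).
\end{equation}

The random string $N_\rho y$ is obtained by flipping each bit of $y$ independently with probability $(1-\rho)/2$. We write $T_\rho g(y)=\E\,g(N_\rho y)$, and $\nu T_\rho$ for the law of $N_\rho Y$. Mrs.\ Gerber's lemma \cite{WZ} states that
\begin{equation}\label{eq:mgl}
D(\nu)=m\,c(b)\quad\Longrightarrow\quad D(\nu T_\rho)\le m\,c(\rho b).
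\end{equation}

Let $y^{\oplus i}$ be $y$ with bit $i$ flipped, and let $\Lap g(y)=\frac12\sum_i\big(g(y)-g(y^{\oplus i})\big)$. On a monomial of degree $j$, the operators $\Lap$ and $T_\rho$ act as multiplication by $j$ and $\rho^j$. This gives the first of the relations
\begin{equation}\label{eq:heat}
\Lap T_\rho g=\rho\,\partial_\rho T_\rho g,\qquad |\partial_\rho T_\rho g|\le m\max|g| ,
\end{equation}
and the second follows by differentiating the product kernel. Directly from the definition,
\begin{equation}\label{eq:touch}
\Phi\ge F\text{ everywhere and }\Phi(y)=F(y)\quad\Longrightarrow\quad\Lap\Phi(y)\le\Lap F(y).
\end{equation}

\subsection{Definitions}

\begin{dfn}
A \textbf{test} is a function $\delta:\B^n\to\{0,1,2,\dots\}$ with $\mu\{\delta\ge j\}\le2^{-j}$ for all $j$.
\end{dfn}

This is a Martin-L\"of test restricted to one length. Every test satisfies $\delta\le n$ and $\E_\mu2^\delta\le n+1$.

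\begin{dfn}
A \textbf{scheme} is a pair $(f',f)$ of polynomial-time algorithms with access to $1^n$, to an oracle, and to a common random string $\omega$ of length $\mathrm{poly}(n)$. Its inputs have the form $xw$, with $x\in\B^n$ and $w$ an arbitrary, possibly empty string. We require $f(f'(xw))=xw$ for all inputs, oracles and $\omega$. The scheme \textbf{saves} $k$ bits on $xw$ if $l(f'(xw))\le l(xw)-k$.
\end{dfn}

An event has \emph{overwhelming probability} if it fails with probability $2^{-\Omega(n^2)}$ over $\omega$. Such events can be intersected over $2^{O(n)}$ strings. In particular, suppose that $g$ is polynomially bounded and can be evaluated. Averaging over polynomially many flip patterns taken from $\omega$ then approximates $T_\rho g$ to any inverse polynomial precision, at all points simultaneously, with overwhelming probability by Hoeffding's inequality.

\begin{dfn}
A \textbf{potential} is a function $\Phi:\B^m\to[0,n]$. It is \textbf{accessible} if a polynomial-time algorithm, using the oracle and $\omega$, computes a function $\tilde\Phi:\B^m\to[0,n]$ such that $\max|\tilde\Phi-\Phi|=O(n^{-3})$ with overwhelming probability.
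\end{dfn}

\begin{dfn}
A \textbf{gauge} is a convex, nondecreasing Lipschitz function $\Gamma:[0,\ln2]\to[0,\infty)$, independent of $n$, with $\Gamma(c(b))\le\psi(b)$ for $|b|<1$. Put $I_\Gamma(\nu)=\sum_i\E\,\Gamma(c(v_i))$. A distribution $\nu$ is a \textbf{$\Gamma$-trap} of $\Phi$ if
\begin{equation}\label{eq:trap}
I_\Gamma(\nu)\le\E_\nu\Lap\Phi+2/n\qquad\text{and}\qquad\nu\{\Phi>4\}>1/2 .
\end{equation}
\end{dfn}

Informally, $I_\Gamma(\nu)$ is the tendency of $\nu$ to spread out, and $\E_\nu\Lap\Phi$ is the force with which the potential holds it together. A trap is a distribution that is held together high up on the potential.

\subsection{Basic properties}

\begin{lem}\label{lem:gauge}
The function $\Gamma(u)=2u$ is a gauge. For every $b_0<1$ there is a gauge with $\Gamma(c(b))=\psi(b)$ for $0\le b\le b_0$.
\end{lem}
\begin{proof}
For $b=\tanh a>0$ we have $\psi'(b)/c'(b)=1+\sinh(2a)/(2a)$, which is increasing and at least $2$. Hence $\psi\circ c^{-1}$ is convex, vanishes at $0$ and has slope at least $2$. For the second gauge, continue it beyond $c(b_0)$ by its tangent.
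\end{proof}

The next lemma is a known form of hypercontractivity \cite{AG,BE}.

\begin{lem}\label{lem:hyper}
For every $\tau:\B^m\to\mathbb{R}$ and $0<\rho\le1$, the function $U_\rho=\rho^{-2}T_\rho\tau$ satisfies
\[
\ln\E_\mu e^{U_\rho}\le\rho^{-2}\ln\E_\mu e^\tau,\qquad \max U_\rho\le m\ln2+\rho^{-2}\ln\E_\mu e^\tau .
\]
\end{lem}
\begin{proof}
Since $c(b)=\sum_{j\ge1}b^{2j}/(2j(2j-1))$, we have $c(\rho b)\le\rho^2c(b)$. So $D(\nu T_\rho)\le\rho^2D(\nu)$ by (\ref{eq:mgl}). By (\ref{eq:var}), every $\nu$ satisfies
\[
\E_\nu U_\rho\le\rho^{-2}\big(D(\nu T_\rho)+\ln\E_\mu e^\tau\big)\le D(\nu)+\rho^{-2}\ln\E_\mu e^\tau .
\]
Apply (\ref{eq:var}) again for the first claim, and take $\nu$ to be a point mass for the second.
\end{proof}

\section{Compression along a potential}\label{sec:potential}

\subsection{Properties of a single step}

Let $\Phi$ be accessible. Using a fixed rounding procedure, let $W(y)$ be an integer within distance $1$ of $n^3e^{\tilde\Phi(y)}$, and put $\varphi=\ln W-3\ln n$. With overwhelming probability,
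\begin{equation}\label{eq:weights}
\max|\varphi-\Phi|\le n^{-2},\qquad\text{and hence}\qquad\max|\Lap\varphi-\Lap\Phi|\le1/n .
\end{equation}

A \emph{state} is a pair $(y,t)$ with $y\in\B^m$ and an integer counter $0\le t<W(y)$. Fix a coordinate $i$, and let $y^-,y^+$ be the two strings that agree with $y$ outside $i$. List the states over $y^-$ in order, followed by the states over $y^+$. The \emph{layer} $(i,u)$ rotates each such list cyclically by $u$ places.

Let $\pi$ be the distribution proportional to $W$. Recall that its \emph{heat-bath chain} picks a uniform coordinate and resamples it from $\pi$ conditioned on the others.

\begin{lem}\label{lem:layer}
The layer $(i,u)$ is a bijection of the states, with inverse $(i,-u)$. It is computable in polynomial time from two values of $W$. Let $i$ be uniform and let $u$ be a uniform $2n^2$-bit number. Then, from any state, the string $y$ makes one step of the heat-bath chain, up to an error of $2^{-n^2}$ in total variation.
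\end{lem}
\begin{proof}
The lists partition the states, which gives the first claims. A list has length $W(y^-)+W(y^+)\le2^{n^2}$, so the new position is uniform up to the stated error. A uniform position lies over $y^+$ with probability $W(y^+)/(W(y^-)+W(y^+))$.
\end{proof}

\subsection{On the number of steps}

We make no assumption about the mixing time of the chain. The relative entropy to $\pi$ starts at $O(n)$ and never increases, so at some early step it hardly changes. At that step the chain is in local equilibrium, as in \cite{LMRRW}. If there are no traps, it must then be near the bottom of the potential.

\begin{lem}[Descent]\label{lem:descent}
Suppose that $\Phi$ has no $\Gamma$-trap for some gauge $\Gamma$, and that (\ref{eq:weights}) holds. From every starting point, the heat-bath chain visits $\{\Phi\le4\}$ within $n^8$ steps with probability at least $1/2$.
\end{lem}
\begin{proof}
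Let $a_i=\frac12(\varphi(y^+)-\varphi(y^-))$. This is a function of the coordinates other than $i$, with $|a_i|\le n$. Under $\pi$, the conditional mean of bit $i$ is $\hat v_i=\tanh a_i$. For a distribution $\nu$ with conditional means $v_i$, the divergence between the two conditional laws of bit $i$ is
\[
\kappa_i=c(v_i)-a_iv_i+\ln\cosh a_i .
\]
The right side vanishes when $v_i=\hat v_i$. Together with Pinsker's inequality, this gives
\begin{equation}\label{eq:kappa}
c(v_i)-c(\hat v_i)=\kappa_i+a_i(v_i-\hat v_i),\qquad (v_i-\hat v_i)^2\le2\kappa_i .
\end{equation}

By the chain rule, resampling bit $i$ lowers $D(\nu\|\pi)$ by exactly $\E\kappa_i$. By convexity, a step of the chain lowers it by at least $\frac1m\sum_i\E\kappa_i$. Its initial value is at most $m\ln2+n+1\le2n$. Hence at some time $j<n^8$ the law $\nu$ of the chain satisfies $\sum_i\E\kappa_i\le2n^{-6}$. By (\ref{eq:kappa}) and the Cauchy--Schwarz inequality,
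\[
\sum_i\E\,|a_i(v_i-\hat v_i)|\le n\sqrt{4mn^{-6}}\le2n^{-3/2}.
\]
Let $\Lambda$ be the Lipschitz constant of $\Gamma$. Since $\Gamma(c(\hat v_i))\le\psi(\hat v_i)=a_i\hat v_i$, eq.\ (\ref{eq:kappa}) yields
\[
\Gamma(c(v_i))\le a_iv_i+\Lambda\kappa_i+(\Lambda+1)\,|a_i(v_i-\hat v_i)| .
\]
Moreover $\Lap\varphi(y)=\sum_ia_iy_i$, so $\sum_i\E\,a_iv_i=\E_\nu\Lap\varphi$. Summing over $i$ and using (\ref{eq:weights}), we obtain
\[
I_\Gamma(\nu)\le\E_\nu\Lap\varphi+O(n^{-3/2})\le\E_\nu\Lap\Phi+2/n .
\]
As $\nu$ is not a trap, $\nu\{\Phi\le4\}\ge1/2$.
\end{proof}

\subsection{The compression scheme}

High up on the potential the counter has room for many bits, and at the bottom it has room for few. The layers are bijections, so during the descent its content must pass into the string.

\begin{thm}[From potentials to compression]\label{thm:potential}
Let $\Phi$ be an accessible potential on $\B^m$ that has no $\Gamma$-trap for some gauge $\Gamma$. There is a scheme that, with overwhelming probability, saves
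\[
\min\{l(w),\ \Phi(x)/\ln2\}-O(\log n)
\]
bits on every input $xw$ with $x\in\B^m$.
\end{thm}
\begin{proof}
A part of $\omega$ independent of $W$ specifies $n^{10}$ random layers. The encoder takes $k=\min\{l(w),\lfloor\log W(x)\rfloor\}$ and reads the first $k$ bits of $w$ as a counter $t_0<W(x)$. It applies the layers to $(x,t_0)$ until, after $j$ of them, it reaches a state $(y,t)$ with $W(y)\le n^4$. It then outputs $k$, $j$ and $t$ in a header of $O(\log n)$ bits, followed by $y$ and the rest of $w$. If the layers run out, it outputs $xw$ unchanged, and a flag distinguishes the two cases. The decoder undoes the $j$ layers in reverse order. The scheme is lossless whatever $W$ is.

Assume (\ref{eq:weights}). Then $W(x)\ge e^{\Phi(x)}$, and $W\le n^4$ on $\{\Phi\le4\}$. Divide the layers into $n^2$ groups of $n^8$. By Lemmas \ref{lem:layer} and \ref{lem:descent}, they run out on a given initial state with probability at most $(1+n^{10})2^{-n^2}$. A union bound over the $2^{O(n)}$ states completes the proof.
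\end{proof}

\section{From randomness tests to efficient features}\label{sec:tests}

\subsection{The potential of a test}

It remains to find a high potential without traps. We let every string choose the noise level that suits it best. The optimality of this choice bounds the force $\Lap\Phi$ by twice a quantity that is itself a randomness test. Any distribution which fails that test has enough tendency to spread out to overcome the force.

\begin{lem}\label{lem:testpotential}
Let $\delta:\B^m\to\{0,\dots,n\}$ be given as an oracle, with $\E_\mu2^\delta\le n^5$. Put $\tau=(\delta-13\log n)\ln2$ and
\[
\Phi=\sup_{0<\rho\le1}\Phi_\rho,\qquad\Phi_\rho=(\rho^{-2}-1)\,T_\rho\tau .
\]
Then $\Phi$ is an accessible potential. For $\theta=1-1/n$, the potential $\theta\Phi$ has no trap for the gauge $\Gamma(u)=2u$.
\end{lem}
\begin{proof}
Let $U_\rho=\rho^{-2}T_\rho\tau$ and $\Delta=\max\{0,\sup_\rho U_\rho\}$. Since $\E_\mu e^\tau\le n^{-8}$, Lemma \ref{lem:hyper} gives $\E_\mu e^{U_\rho}\le n^{-8}$ and $U_\rho\le n-\rho^{-2}$. Thus only $\rho\ge n^{-1/2}$ matters in either supremum. As $\Phi_\rho=(1-\rho^2)U_\rho$ and $\Phi_1=0$, we have $0\le\Phi\le\Delta\le n$.

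By (\ref{eq:heat}) and $|\tau|\le n$, both $U_\rho$ and $\Phi_\rho$ are $O(n^3)$-Lipschitz in $\rho\in[n^{-1/2},1]$. Restricting $\rho$ to multiples of $n^{-6}$ therefore changes $\Phi$ and $\Delta$ by $O(n^{-3})$. This shows that $\Phi$ is accessible by sampling. It also shows that
\begin{equation}\label{eq:Delta}
\E_\mu e^{\Delta}\le1+e\cdot n^6\cdot n^{-8}\le1+1/n .
\end{equation}

We claim that at every point
\begin{equation}\label{eq:key}
\Lap\Phi\le2\Delta .
\end{equation}
If $\Phi(y)=0$, this follows from (\ref{eq:touch}) with $F=0$. Otherwise the supremum is attained at some $\rho\in(0,1)$, where the derivative vanishes. By (\ref{eq:heat}),
\[
0=\rho\,\partial_\rho\Phi_\rho(y)=-2U_\rho(y)+\Lap\Phi_\rho(y).
\]
Now (\ref{eq:touch}) gives $\Lap\Phi(y)\le\Lap\Phi_\rho(y)=2U_\rho(y)\le2\Delta(y)$, as claimed.

Suppose that $\nu$ satisfies the first condition in (\ref{eq:trap}) for $\theta\Phi$. By (\ref{eq:var}), (\ref{eq:Delta}), (\ref{eq:han}) and (\ref{eq:key}),
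\[
2\,\E_\nu\Delta-2/n\ \le\ 2D(\nu)\ \le\ I_\Gamma(\nu)\ \le\ 2\theta\,\E_\nu\Delta+2/n .
\]
Hence $\E_\nu\Phi\le\E_\nu\Delta\le2$. By Markov's inequality the second condition in (\ref{eq:trap}) fails.
\end{proof}

\subsection{Compressing a single string}

Theorem \ref{thm:potential} needs data $w$ to absorb. If there is none, some bits of $x$ can play that role. To the test, their removal is merely a little more noise. Write
\[
d_\rho(x)=\max\{0,\ T_\rho\delta(x)-14\log n\}.
\]

\begin{thm}[Noise-tolerant tests yield efficient compression]\label{thm:main}
There is a scheme with the following property. For every test $\delta$ given as its oracle, with overwhelming probability, for all $x\in\B^n$, all $w$ and all $0<\rho<1$:
\begin{enumerate}
\item[(i)] on $xw$ it saves $\min\{l(w),\ (\rho^{-2}-1)\,d_\rho(x)\}-O(\log n)$ bits;
\item[(ii)] on $x$ alone it saves
\begin{equation}\label{eq:oneshot}
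\frac{(\rho^{-2}-1)\,d_\rho(x)}{1+4\rho^{-2}d_\rho(x)/n}-O(\log n)
\end{equation}
bits, and the denominator is at most $5$.
\end{enumerate}
The implied constants are absolute.
\end{thm}
\begin{proof}
Part (i) follows from Lemma \ref{lem:testpotential} and Theorem \ref{thm:potential}, since $\theta\Phi\ge\Phi-1$. The bound on the denominator is the second claim of Lemma \ref{lem:hyper}, applied to $(\delta-\log(n+1))\ln2$.

For (ii), the string $\omega$ specifies $n^3$ independent candidates $(S,z)$ for each integer $k\le n/4$. The set $S$ contains each coordinate independently with probability $\eta=2k/n$, and $z\in\B^S$ is uniform. Let $\delta'$ be $\delta$ with the coordinates in $S$ fixed to $z$, and let $x'$ be the part of $x$ outside $S$. For each candidate, the encoder runs the scheme of Lemma \ref{lem:testpotential} and Theorem \ref{thm:potential} for $\delta'$ on $x'$, with $w=x_S$ and fresh shared randomness. It outputs the shortest result together with the number of the candidate.

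Fix $x$ and an integer $k\ge8\ln n$ that, for some $\rho$, is at most the fraction in (\ref{eq:oneshot}). Smaller $k$ are covered by the term $O(\log n)$. Fix such a $\rho$ and put $d=d_\rho(x)>0$. Rearranging gives
\[
k\le\big(\rho^{-2}(1-4k/n)-1\big)\,d\le(\sigma^{-2}-1)\,d,\qquad\text{where }\sigma=\rho/(1-\eta).
\]
In particular $k<n/4$ and $\sigma<1$.

Replacing the bits in $S$ by $z$ and applying $N_\sigma$ to the others produces a sample of $N_\rho x$. So the random variable $\xi=T_\sigma\delta'(x')\in[0,n]$ has mean $T_\rho\delta(x)$, and $\xi\ge T_\rho\delta(x)-1$ with probability at least $1/(n+1)$. By Markov's inequality, $\E_\mu2^{\delta'}>n^5$ has probability at most $(n+1)/n^5$. By Chernoff's bound, $k\le|S|<n$ fails with probability at most $e^{-k/4}+2^{-n}\le2n^{-2}$.

Thus a candidate meets all three requirements with probability at least $1/(2n)$. With overwhelming probability some candidate does so, for every $x$ and $k$. On such a candidate the saving is, up to $O(\log n)$, at least
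\[
\min\{|S|,\ (\sigma^{-2}-1)(\xi-13\log n)\}\ge\min\{k,\ (\sigma^{-2}-1)\,d\}=k.\qedhere
\]
\end{proof}

\subsection{Deterministic features}

One choice of $\omega$ works for all inputs. Hence a test with polynomial-size circuits has a deterministic autoencoder with polynomial-size circuits, unconditionally. A feature in the sense of \cite{FAS} is a single program, and a standard derandomization hypothesis provides one.

\begin{cor}\label{cor:feature}
Assume that some language in $\mathsf{E}$ requires circuits of size $2^{\Omega(n)}$ at all large lengths. For every Martin-L\"of test $\delta$ computable in polynomial time there are deterministic programs $f',f$, running in time polynomial in $l(x)$, that achieve the saving (\ref{eq:oneshot}) on every $x$. In particular, for each $0<\rho<1$ there is a constant $C$ such that $f$ is a feature of every sufficiently long $x$ with $T_\rho\delta(x)\ge C\log l(x)$.
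\end{cor}
\begin{proof}
Under the hypothesis, for every polynomial size bound there is a polynomial-time generator with seed length $O(\log n)$ that fools circuits of that size with error $1/10$ \cite{IW}. For each $x$, the strings $\omega$ achieving the saving form a majority and are recognized by a circuit of fixed polynomial size. So some seed achieves it. The encoder tries all seeds, and records $n$ and the best seed in $O(\log n)$ bits.
\end{proof}

The pair $(f',f)$ has constant length, so the search algorithm ALICE finds it in polynomial time \cite[Theorem 4.1]{FAS}.

\section{The exact rate for sparse sets}\label{sec:rate}

When the saving is a sizable fraction of $n$, the linear gauge is wasteful. A nonlinear one gives the exact answer. Throughout this section $\alpha,p\in(0,1/2)$ are fixed, and
\[
\rho=1-2p,\qquad\beta=\rho\,(1-2\alpha),\qquad R=h(\alpha*p)-h(\alpha)=\frac{c(\beta/\rho)-c(\beta)}{\ln2}.
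\]
By Mrs.\ Gerber's lemma, $R$ is the least entropy per symbol that the noise can add to a source of entropy rate $h(\alpha)$.

\subsection{Attaining the rate}

We need two lemmas. The first will turn a test that rarely responds to the noisy string into one that almost always does. It is a case of reverse hypercontractivity \cite{MOS}, and we include the standard coupling proof.

\begin{lem}\label{lem:reverse}
Let $P$ be a distribution on $\B^2$ with full support. There is a constant $C_0$ such that, for $(Y,Y')\sim P^n$ and all $B,A\subseteq\B^n$,
\[
\Pr[Y\in B,\,Y'\in A]\ge\big(\Pr[Y\in B]\,\Pr[Y'\in A]\big)^{C_0}.
\]
\end{lem}
\begin{proof}
Let $P_1,P_2$ be the marginals of $P$. Let $Q_1,Q_2$ be any distributions on $\B$, and put $\gamma=\max_j\|Q_j-P_j\|_1$. If $\gamma\le\min P$, couple them by
\[
Q=P+(Q_1-P_1)\otimes P_2+P_1\otimes(Q_2-P_2),
\]
and otherwise by $Q=Q_1\otimes Q_2$. In both cases $D(Q\|P)\le\chi^2(Q\|P)=O(\gamma^2)$. By Pinsker's inequality, $D(Q\|P)\le C_0\big(D(Q_1\|P_1)+D(Q_2\|P_2)\big)$.

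Now couple the law of $Y$ given $Y\in B$ with the law of $Y'$ given $Y'\in A$, one coordinate at a time, by applying this construction to the conditional laws of the next bits. By the chain rule, the coupling has divergence at most $-C_0\ln(\Pr[Y\in B]\Pr[Y'\in A])$ from $P^n$. It is supported on $B\times A$, so its divergence is at least $-\ln P^n(B\times A)$.
\end{proof}

The second lemma shows that a mixture of a few distributions has nearly the average spreading tendency that their entropies demand.

\begin{lem}\label{lem:mixture}
Let $\Gamma$ be a gauge, let $Y\sim\nu$ on $\B^n$, and let $Z$ be a function of $Y$ with at most $n^3$ values. Let $\nu_z$ be the law of $Y$ given $Z=z$. Then, uniformly in $\nu$ and $Z$,
\[
\E\,\Gamma\big(D(\nu_Z)/n\big)\le I_\Gamma(\nu)/n+o(1).
\]
\end{lem}
\begin{proof}
Put $v_i'=\E[Y_i\mid Y_{<i}]$ and $v_i''=\E[Y_i\mid Y_{<i},Z]$. By the chain rule and the convexity of $\Gamma$, the left side is at most $\frac1n\sum_i\E\,\Gamma(c(v_i''))$. By Pinsker's inequality and the chain rule for mutual information,
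\[
\sum_i\E\,(v_i''-v_i')^2\le2I(Y;Z)\le6\ln n .
\]
Since $\Gamma\circ c$ is uniformly continuous on $[-1,1]$, replacing $v_i''$ by $v_i'$ changes the average by $o(1)$. Finally, $\Gamma\circ c$ is convex and $v_i'=\E[v_i\mid Y_{<i}]$, so $\E\,\Gamma(c(v_i'))\le\E\,\Gamma(c(v_i))$.
\end{proof}

\begin{thm}[Algorithmic Mrs.\ Gerber's lemma]\label{thm:rate}
For all constants $\varepsilon,K>0$ there is a scheme with the following property. Let its oracle be any set $A\subseteq\B^n$ with $|A|\le2^{nh(\alpha*p)}$. With overwhelming probability, it saves $(R-\varepsilon)n$ bits on every input $xw$ with
\[
\Pr[N_\rho x\in A]\ge n^{-K}\qquad\text{and}\qquad l(w)\ge Rn .
\]
\end{thm}
\begin{proof}
Choose constants $\rho_1\in(\rho,1)$ and $\theta\in(0,1)$ with $\theta\,(c(\beta/\rho_1)-c(\beta))\ge(R-\varepsilon/2)\ln2$. Put $\rho_2=\rho/\rho_1$. Note that $\mu(A)\le e^{-nc(\beta)}$.

\emph{Amplification.} Let $Y=N_{\rho_1}x$ and $Y'=N_{\rho_2}Y$. The pairs $(x_iY_i,x_iY_i')$ are independent, with a common law of full support. Let $C_0$ be the constant of Lemma \ref{lem:reverse} for this law, and put
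\[
C=C_0(K+2),\qquad g=\min\{1,\ n^C\,T_{\rho_2}1_A\}.
\]
For $B=\{g<1\}$ we have $\Pr[Y\in B,\,Y'\in A]<n^{-C}$. If $x$ is as in the theorem, Lemma \ref{lem:reverse} forces $\Pr[Y\in B]\le n^{-2}$. Therefore
\begin{equation}\label{eq:amp}
T_{\rho_1}g(x)\ge1-n^{-2},\qquad\mu\{g\ge1/2\}\le2n^Ce^{-nc(\beta)} .
\end{equation}

\emph{The potential.} Define
\[
\Phi_s=n\big(c(\beta/s)-c(\beta)\big)-n^2(1-T_sg),\qquad\Phi=\max\Big\{0,\ \max_{\rho_1\le s\le1}\Phi_s\Big\}.
\]
Then $0\le\Phi\le n$. The function $\Phi_s$ is $O(n^3)$-Lipschitz in $s$, and $g$ and $T_sg$ can be estimated by sampling, so $\Phi$ is accessible. By (\ref{eq:amp}), $\theta\Phi(x)\ge(R-\varepsilon/2)\,n\ln2-1$. Let $\Gamma$ be the gauge of Lemma \ref{lem:gauge} for $b_0=\beta/\rho_1$. By Theorem \ref{thm:potential}, it suffices to show that $\theta\Phi$ has no $\Gamma$-trap.

\emph{The force.} If $\Phi(y)>0$, let $s(y)$ be a maximizer and put $b(y)=\beta/s(y)$. Otherwise put $b(y)=0$. In the first case $T_{s(y)}g(y)\ge1-1/n$. Also $s(y)<1$, because $\Phi_1\le0$, so the derivative in $s$ at $s=s(y)$ is nonpositive. By (\ref{eq:heat}),
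\[
0\ge s\,\partial_s\Phi_s(y)=-n\,\psi(\beta/s)+\Lap\Phi_s(y).
\]
In both cases (\ref{eq:touch}) gives
\begin{equation}\label{eq:force}
\Lap\Phi(y)\le n\,\psi(b(y)).
\end{equation}

\emph{The spreading tendency.} Now let $Y\sim\nu$ be arbitrary. Let $Z$ be $s(Y)$ rounded up to a multiple of $n^{-2}$, or a special symbol if $\Phi(Y)=0$. Consider a numerical value $z$ of $Z$. By (\ref{eq:heat}), $T_zg\ge1-2/n$ on the support of $\nu_z$. So $\nu_zT_z$ gives probability at least $1-4/n$ to the set $\{g\ge1/2\}$. Data processing for the indicator of this set and (\ref{eq:amp}) yield
\[
D(\nu_zT_z)\ge(1-4/n)\ln\frac1{\mu\{g\ge1/2\}}-\ln2\ge n\,c(\beta)-O(\log n).
\]
Write $D(\nu_z)=n\,c(b_z)$ with $b_z\in[0,1]$. By (\ref{eq:mgl}), $c(zb_z)\ge c(\beta)-o(1)$, and hence $b_z\ge\beta/z-o(1)$. It follows that $\Gamma(D(\nu_Z)/n)\ge\psi(b(Y))-o(1)$ uniformly. This also holds for the special symbol, where $b(Y)=0$. Lemma \ref{lem:mixture} now gives
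\begin{equation}\label{eq:spread}
I_\Gamma(\nu)\ge n\,\E\,\psi(b(Y))-o(n).
\end{equation}

If $\nu$ satisfies the first condition in (\ref{eq:trap}) for $\theta\Phi$, then (\ref{eq:force}) and (\ref{eq:spread}) imply $(1-\theta)\,\E\,\psi(b(Y))=o(1)$. But $\psi(b(y))\ge\psi(\beta)>0$ whenever $\Phi(y)>0$. So $\nu\{\Phi>0\}=o(1)$, and $\nu$ is not a trap.
\end{proof}

In a list of such strings, the code of the earlier ones serves as $w$ for the next. Thus $R$ is attained as an amortized rate.

\subsection{Optimality}

A decoder learns nothing from the oracle until one of its queries hits $A$. The residual has to pay for this first hit, and the price turns out to be exactly what our scheme loses against unbounded computation.

\begin{thm}[Optimality of the rate]\label{thm:lower}
Let $z\in\B^n$ be uniform, and let $A_z$ be the Hamming ball of radius $(\alpha*p)n$ around $z$. Let $x$ be uniform on the sphere of radius $\lfloor\alpha n-n^{2/3}\rfloor$ around $z$, and let $w$ be uniform of any fixed length. Then $|A_z|\le2^{nh(\alpha*p)}$, and every such $x$ satisfies $\Pr[N_\rho x\in A_z]=1-o(1)$.

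Let $f$ be any decoder that makes at most $q$ queries to its oracle $A_z$, with arbitrary running time and shared randomness. The probability that $xw=f(r)$ for some $r$ with $l(r)\le l(xw)-k$ is at most
\[
(q+1)\,2^{Rn-k+o(n)} .
\]
\end{thm}
\begin{proof}
The size bound is the usual one for Hamming balls. The expected distance of $N_\rho x$ from $z$ is at most $(\alpha*p)n-\rho n^{2/3}$, so Hoeffding's inequality gives the second claim.

Fix $\omega$. There are fewer than $M=2^{n+l(w)-k+1}$ residuals of the permitted length. Run $f$ on each of them with the empty oracle. Say that $r$ \emph{hits} if one of the queries in its run lies in $A_z$. This has probability at most $q|A_z|2^{-n}$ over $z$.

A residual that does not hit is decoded as with the empty oracle. Since $xw$ is uniform, it is among these outputs with probability at most $2^{1-k}$. Given $z$, the string $xw$ is uniform on a set of size $2^{nh(\alpha)+l(w)-o(n)}$. So it is the output of a residual that hits with probability at most
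\[
M\cdot q\,|A_z|\,2^{-n}\cdot2^{-nh(\alpha)-l(w)+o(n)}\le q\,2^{Rn-k+o(n)}.\qedhere
\]
\end{proof}

\begin{cor}
Let $0<\rho<1$ and $\lambda>\rho^{-2}-1$. No scheme saves $\lambda\,T_\rho\delta(x)-o(n)$ bits for all tests $\delta$ and all $x$, with or without additional data.
\end{cor}
\begin{proof}
The test $\delta=\lfloor n-nh(\alpha*p)\rfloor\cdot1_{A_z}$ has $T_\rho\delta(x)=n\,c(\beta)/\ln2-o(n)$. The ratio of $Rn$ to this quantity tends to $c(\beta/\rho)/c(\beta)-1$, which is below $\lambda$ when $\alpha$ is close to $1/2$. Apply Theorem \ref{thm:lower}.
\end{proof}

\begin{rem}
A black-box decoder needs randomness or advice. Let $f$ be deterministic, let $w$ be empty, and suppose that $q2^{-k}=o(1)$. Delete from $A_z$ every string queried in the runs above. These strings form a fraction $o(1)$ of the cube, and $N_\rho x$ is uniform. So for most pairs $(z,x)$ the noisy copy still lies in the set with probability $1-o(1)$, while no residual hits.
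\end{rem}

\subsection{Comparison of compression rates}

Table \ref{tab} lists the guaranteed savings, without lower-order terms and with additional data available. In every row, the cost of efficiency is the significance of the test itself. Without noise tolerance this cost consumes everything. With noise tolerance the string is rarer than the test says, and all of this surplus can be collected in polynomial time.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Hypothesis on $x$ & Unlimited time & Polynomial time\\
\hline\hline
$\delta(x)=d$ & $d$ \cite{ML} & $O(\log n)$ \cite{GS,Wee}\\
\hline
$T_\rho\delta(x)=d$ & $\rho^{-2}d$ \cite{AG} & $(\rho^{-2}-1)\,d$\\
\hline
$\Pr[N_\rho x\in A]\ge n^{-K}$, $|A|\le2^{nh(\alpha*p)}$ & $n(1-h(\alpha))$ \cite{AGK} & $n(h(\alpha*p)-h(\alpha))$\\
\hline
\end{tabular}
\caption{Bits saved with black-box access to a test.}\label{tab}
\end{table}

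\section{Relationship to pseudoentropy}\label{sec:hill}

Read in the other direction, Theorem \ref{thm:main} describes the data on which efficient compression has come to an end. After a little noise, such data looks like a source of nearly full entropy. In this section $H$ is Shannon entropy in bits.

\begin{dfn}
A distribution $X$ on $\B^n$ is \textbf{$(k,s)$-incompressible} if no lossless encoder and decoder of circuit size $s$ achieve expected length below $n-k$. It has \textbf{HILL entropy} at least $j$ with parameters $(s,\varepsilon)$ if there is a $Y$ with $H(Y)\ge j$ and $|\E\,C(X)-\E\,C(Y)|\le\varepsilon$ for all Boolean circuits $C$ of size $s$.
\end{dfn}

\begin{thm}[From incompressibility to pseudoentropy]\label{thm:hill}
There is a polynomial $Q$ such that the following holds for all $s\ge n$, $k\ge0$ and $\varepsilon,\rho\in(0,1)$. If $X$ is $(k,Q(s/\varepsilon))$-incompressible, then $N_\rho X$ has HILL entropy at least
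\[
n-\frac{5\rho^2}{1-\rho^2}\,\big(k+O(\log n)\big)-O(\log n)
\]
with parameters $(s,\varepsilon)$.
\end{thm}
\begin{proof}
We first obtain a test by the usual maximum-entropy duality. Let $X'=N_\rho X$. For real coefficients $\lambda=(\lambda_C)$, indexed by the circuits of size $s$, put $g_\lambda=\sum_C\lambda_CC$ and
\[
F(\lambda)=\E\,g_\lambda(X')-\log\E_\mu2^{g_\lambda}-\varepsilon\|\lambda\|_1 .
\]
By (\ref{eq:var}), $F(\lambda)\le n-\varepsilon\|\lambda\|_1$, while $F(0)=0$. So $F$ has a maximizer $\lambda$, and $\|\lambda\|_1\le n/\varepsilon$. Put $g=g_\lambda-\log\E_\mu2^{g_\lambda}$, and let $Y$ have density $2^g$ with respect to $\mu$.

Varying a single $\lambda_C$ shows that $|\E\,C(X')-\E\,C(Y)|\le\varepsilon$. Rescaling $\lambda$ shows that $\E\,g(X')-\E\,g(Y)=\varepsilon\|\lambda\|_1\ge0$. Hence
\[
n-H(Y)=\E\,g(Y)\le\E\,g(X').
\]

Sample $O(n^3/\varepsilon^2)$ circuits with probabilities proportional to $|\lambda_C|$. By Hoeffding's inequality and a union bound, the signed and rescaled average of some such sample is within $1$ of $g_\lambda$ everywhere. After shifting and rounding we obtain an integer-valued $\tilde g$ of circuit size $\mathrm{poly}(s/\varepsilon)$ with $g-O(1)\le\tilde g\le g$. Since $\E_\mu2^g=1$, Markov's inequality shows that $\delta=\max\{0,\tilde g\}$ is a test. It satisfies $\E\,T_\rho\delta(X)\ge n-H(Y)-O(1)$.

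Fix a good $\omega$ in Theorem \ref{thm:main}(ii). The resulting circuits have size $\mathrm{poly}(s/\varepsilon)$, and their expected saving on $X$ is at least
\[
\tfrac15(\rho^{-2}-1)\big(n-H(Y)-O(\log n)\big)-O(\log n).
\]
By incompressibility this is at most $k$, and the claim follows.
\end{proof}

For example, let $k=o(n)$. Flipping each bit with the vanishing probability $\sqrt{(k+\log n)/n}$ gives HILL entropy $n-O(\sqrt{n(k+\log n)})=n-o(n)$. The proof holds relative to every oracle, including that of Wee \cite{Wee}, relative to which the conclusion fails without noise.

\section{Discussion}

\subsection{Generality}

Our results give a partial answer to the question in \cite{FAS} of which data has useful features. Any regularity that can be recognized quickly, and that remains significant under noise, yields a fast feature. The test needs no algebraic, geometric or sequential structure, and the data need not come from a samplable source. The condition is sufficient but not necessary: long parity constraints are destroyed by noise and are still easy to exploit.

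\subsection{Discriminative and generative models}

The autoencoder constructed here is a deep stack of invertible layers, each of which changes at most one bit of the string. A single layer need not shorten the description, but the stack does. The construction resembles a diffusion model, with the difference that it has no trained denoiser and uses only the answers of a discriminator. Theorems \ref{thm:main} and \ref{thm:lower} determine how much description length such a discriminator is guaranteed to be worth.

\subsection{Limitations}

The running time is a polynomial of high degree, which we have not tried to reduce. The schemes use shared randomness, and removing it requires either advice or the hypothesis of Corollary \ref{cor:feature}. Finally, for an isolated string whose saving is linear in $n$, the bound (\ref{eq:oneshot}) falls short of the amortized rate by a constant factor. The exact rate in that case remains open.

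\section{Conclusions}

The equivalence between failing a randomness test and being compressible breaks down in polynomial time, but noise tolerance restores it at a rate that can be computed exactly. For sparse sets, the number of bits that can be saved efficiently is the number of bits of entropy that the noise is forced to add.

\end{document}
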